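# THE PRICE OF MEMORY IN FRUGAL PROXIMAL POINT ALGORITHMS FOR A FINITE FAMILY OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

In this paper, we study algorithms that compute the resolvent of the average of $m$ maximal monotone operators to relative accuracy $\varepsilon$. They form linear combinations, evaluate each individual resolvent at most once per sweep, and keep $d\le m$ vectors between sweeps. The parameters and the order of evaluation may vary freely. For parallel, deterministic and randomized algorithms we prove lower bounds on the number of sweeps in terms of $m$, $d$ and $\varepsilon$. We show that they are attained, up to a factor $(m/\varepsilon)^{o(1)}$, once $d$ exceeds a threshold of size $\varepsilon^{-o(1)}$. At this threshold, the worst cases over $d\le m\le\varepsilon^{-2}$ are $\varepsilon^{-2+o(1)}$, $\varepsilon^{-3/2+o(1)}$ and $\varepsilon^{-4/3+o(1)}$ sweeps, respectively.

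**Keywords:** monotone operators, proximal point algorithm, frugal resolvent splitting, lifting, lower bounds.

**MSC2010:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space. A set-valued operator $T$ on $H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is maximal monotone if it has no proper monotone extension, and then its resolvent $J^T_r=(I+rT)^{-1}$ is defined on all of $H$ for $r>0$. When $T$ has a zero and $\inf r_n>0$, Rockafellar's algorithm [1],

$$x_{n+1}=J^T_{r_n}x_n, \tag{1.1}$$

converges weakly to a zero. Güler [2] showed that strong convergence can fail, and Xu [3] recovered it by adding an anchor. For a family $T_1,\dots,T_m$, Eslamian [4] considered, with summable errors, the scheme

$$x_{n+1}=a_{n,0}f(x_n)+a_{n,1}J^{T_1}_{r_n}x_n+\dots+a_{n,m}J^{T_m}_{r_n}x_n, \tag{1.2}$$

where $f$ is a contraction. For suitable weights he proved strong convergence, assuming that a common zero exists and that $\liminf r_n>0$.

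Without a common zero one looks for a zero of a sum. The basic problem of this kind is

$$0\in x-a+\frac1m\sum_{i=1}^mT_ix, \tag{1.3}$$

where $a\in H$ is given. For normal cones, its solution is the common zero nearest to $a$. Product space splitting solves (1.3) in $O(1/\varepsilon)$ sweeps through the family (see [5]), but it stores about $m$ vectors. Ryu [6] for $m=3$, and Malitsky and Tam [7] in general, proved that a *stationary* splitting which uses each resolvent once per iteration must store $m-1$ vectors (see also [8, 9]). Such splittings are called frugal, and the number of stored vectors is called the lifting.

These theorems do not apply when the parameters vary, as they do in (1.2) and in [10, 11]. In fact, (1.2) with $f\equiv a$ and $r_n=1/n$ solves (1.3) with a single vector. So we ask how many sweeps a frugal algorithm needs when it stores $d$ vectors.

In this paper we obtain the following answer.

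| Frugal algorithms | Number of sweeps |
|---|---|
| parallel and deterministic, like (1.2) | $\min\{\varepsilon^{-2},\ m/(d\varepsilon)\}$ |
| deterministic | $\varepsilon^{-1}+\min\{1/(m\varepsilon^2),\ m/(d\varepsilon)\}$ |
| randomized | $1+\min\{1/(m\varepsilon^2),\ \sqrt m/(d\varepsilon)\}$ |

Our main result, Theorem 3.1, shows that these are lower bounds, up to a factor $O(\ln(m/\varepsilon))$, when $\dim H=\infty$, $m\ge3$ and $1\le d\le m$. It concerns fixed maximal monotone operators and exact resolvents. The algorithms are restricted to linear combinations, but their coefficients may be adaptive and unbounded.

The first term of each minimum is attained, up to logarithms, with one stored vector. The second is attained up to a factor $\varepsilon^{-o(1)}$, provided that $d$ exceeds a threshold of that size. Thus, up to these factors, extra memory is useless until the two terms cross, and afterwards the minimum is inversely proportional to $d$. In particular, (1.2) has the optimal order among parallel algorithms when $m$ is large.

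The closest lower bounds are those of Woodworth and Srebro [12] for finite sums of convex functions with unlimited memory. We use their deferred assignment of links to operators and their independent pairs of operators, along with the chain technique of [13]. The idea that informative queries require memory appears, in a different model, in Marsden, Sharan, Sidford and Valiant [14]. The memory needed to implement a given first-order method is studied in [15]. The central step here is a family of monotone operators for which only $O(d\ln(m/\varepsilon))$ evaluations in a sweep can profit from a long proximal step.

Two cases are not settled. Our upper bounds in the last two rows change the order of evaluation between sweeps, so we do not claim sharpness for a fixed order. We also do not determine the rate when $m$ and $d$ stay fixed as $\varepsilon\to0$.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants. After a translation we take $a=0$. We assume that (1.3) has a solution $x^*$, and we write

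$$u_i^*\in T_ix^*,\qquad x^*+\frac1m\sum_iu_i^*=0,\qquad \sigma^2=\frac1m\sum_i\|u_i^*\|^2. \tag{2.1}$$

Then $\|x^*\|\le\sigma$. The vectors $v_i=u_i^*+x^*$ have sum zero and mean square at most $\sigma^2$.

**Definition 2.1.** A *frugal algorithm with lifting $d$* keeps vectors $z_1,\dots,z_d$, initially zero. In a *sweep* it evaluates $J^{T_i}_ry$ at most once for each $i$. Each input $y$ lies in the span of the stored vectors and the earlier outputs of the sweep. At the end of the sweep, $d$ new vectors are stored from the span of the old ones and all the outputs. The final answer is $z_1$.

The order, the parameters $r>0$ and all coefficients may depend on the whole history. In a *randomized* algorithm they may also depend on random choices. An algorithm is *parallel* if it is deterministic and every input lies in the span of the stored vectors.

We denote by $n_{\rm par}$, $n_{\rm det}$ and $n_{\rm ran}$ the least number of sweeps with which an algorithm of the corresponding class guarantees $\mathbb E\|z_1-x^*\|^2\le\varepsilon^2\sigma^2$ for all maximal monotone families satisfying (2.1). These numbers are functions of $(m,d,\varepsilon)$.

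**Remark 1:** We use the following standard facts; see [16] for (i) and (ii).

(i) A monotone operator $T$ is maximal if $I+rT$ is onto for some $r>0$. Its resolvents are then firmly nonexpansive.

(ii) The map $F=\rho^{-1}(I-J^T_\rho)$ satisfies $\langle Fx-Fy,x-y\rangle\ge\rho\|Fx-Fy\|^2$.

(iii) Suppose that $\xi_1,\dots,\xi_m$ have sum zero and mean square at most $V$. If $D$ is a uniformly random index set of given size, then $\mathbb E\|\sum_{i\in D}\xi_i\|^2\le|D|V$. Indeed, distinct terms have nonpositive expected inner product.

**Lemma 2.1.** *([16]) For $K\ge1$ we have $J^T_rx=J^T_{r/K}\big(\frac1Kx+(1-\frac1K)J^T_rx\big)$.*

**Lemma 2.2.** *([17, Theorem 5.1.1]) If $X_1,\dots,X_n$ are independent random positive semidefinite $m\times m$ matrices of norm at most $R$, then*

$$\mathbb E\Big\|\sum_kX_k\Big\|\le(e-1)\Big\|\sum_k\mathbb EX_k\Big\|+R\ln m.$$

We now construct the operators for the lower bounds. Fix integers $q,s\ge1$ and put

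$$N=qs,\qquad \omega=\frac1{16N},\qquad \delta=\frac1{2N}.$$

Divide $\{1,\dots,N\}$ into the *blocks* $B_k=\{(k-1)s+1,\dots,ks\}$. For $j\in B_k$ and $p\in\mathbb R^N$, put

$$j^-=(k-1)s,\qquad (\Sigma p)_j=\sum_{l\in B_k}\operatorname{sign}(l-j)\,p_l .$$

The matrix $\Sigma$ is skew-symmetric. Let $p^*_{ks}=\frac12+\frac{q-k}{4q}$, and let $p_j^*=\omega$ when $s\nmid j$. Each block has $p^*$-mass less than $1$. Define $\alpha_0=1$ and

$$\alpha_j=\alpha_{j^-}-\omega(j-j^-)+(\Sigma p^*)_j,\qquad \phi_j=p_j^*-\sum_{l:\,l^-=j}p_l^*\qquad(1\le j\le N).$$

Then $\alpha_{ks}=1-k(2s-1)\omega\in[\frac78,1]$, $\phi_{ks}\ge\frac1{8q}$ and $\phi_N=\frac12$. If $s\nmid j$, then $\alpha_{j^-}\le\alpha_j\le2$ and $\phi_j=\omega$.

A *chain* is a system of orthogonal vectors $b_1,\dots,b_N$ with $\|b_j\|^2=\omega\alpha_j/(2\phi_j)$. Thus $\|b_j\|\le1$ and $\|b_{ks}\|^2\le1/(4s)$. Write $x[j]=\langle b_j,x\rangle$ for $j\ge1$, and set $x[0]=1$ and $b_0=0$. Let

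$$\Omega=\{x:\ 1\ge x[s]\ge x[2s]\ge\dots\ge x[N]\ge0,\quad x[j]\ge x[ks]\ \text{ for all } k \text{ and } j\in B_k\}.$$

We use one chain or several mutually orthogonal chains, and we attach each operator index $i$ to one of them. Choose orthonormal vectors $f_i$ and $g_{ij}$ $(i\le m,\ j\le N)$ orthogonal to all the chains. Let $P$ be the orthogonal projection onto their span. Put $\bar f=\frac1m\sum_if_i$ and $\kappa_i=28(f_i-\bar f)$.

For $S\subset\{1,\dots,N\}$, let

$$\Delta(S)=\Big\{(p,\theta):\ p\ge0,\ \ \operatorname{supp}p\subset S,\ \ \sum_{j\in B_k}p_j\le\theta\le1\ \text{ for all }k\Big\}.$$

For a given $i$ and $(p,\theta)\in\Delta(S)$, consider the convex function

$$L_{p,\theta}(x)=\iota_\Omega(x)+\sum_jp_j\big(x[j^-]-x[j]-\omega(j-j^-)-\delta\langle g_{ij},x\rangle\big)+(2-\theta)\|Px\|+\langle\kappa_i,x\rangle ,$$

where $\iota_\Omega$ is the indicator function. We declare that $w\in A_{i,S}x$ if, for some $(p,\theta)\in\Delta(S)$, we have $w\in\partial L_{p,\theta}(x)$ and

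$$L_{p',\theta'}(x)+\langle\Sigma p,p'\rangle\le L_{p,\theta}(x)\qquad\text{for all }(p',\theta')\in\Delta(S). \tag{2.2}$$

Condition (2.2) says that $(p,\theta)$ maximizes $\sum_j\gamma_jp_j'-\theta'\|Px\|$ over $(p',\theta')\in\Delta(S)$, where

$$\gamma_j=x[j^-]-x[j]-\omega(j-j^-)-\delta\langle g_{ij},x\rangle+(\Sigma p)_j .$$

Given $y$ and $r$, we call $(x,p,\theta)$ a *solution for $S$* if $(p,\theta)\in\Delta(S)$, $x=(I+r\partial L_{p,\theta})^{-1}y$ and (2.2) holds. In that case, for some $\vartheta\in[0,1]$,

$$x-Px=P_\Omega\Big(y-Py+r\sum_jp_j(b_j-b_{j^-})\Big),\qquad Px=\vartheta\Big(Py-r\kappa_i+r\delta\sum_jp_jg_{ij}\Big), \tag{2.3}$$

where $P_\Omega$ is the metric projection onto $\Omega$.

**Lemma 2.3.** *The operator $A_{i,S}$ is maximal monotone. A solution for $S$ exists, and its first component is $J_r^{A_{i,S}}y$.*

*Proof.* Let $w\in A_{i,S}x$ and $w'\in A_{i,S}x'$, with associated pairs $(p,\theta)$ and $(p',\theta')$. The subgradient inequalities and (2.2) give

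$$\langle w-w',x-x'\rangle\ge L_{p,\theta}(x)-L_{p',\theta'}(x)+L_{p',\theta'}(x')-L_{p,\theta}(x')\ge\langle\Sigma p,p'\rangle+\langle\Sigma p',p\rangle=0 .$$

The point $x=(I+r\partial L_{p,\theta})^{-1}y$ depends continuously on $(p,\theta)$. By Brouwer's theorem, the map $(p,\theta)\mapsto P_{\Delta(S)}(p+\gamma,\theta-\|Px\|)$ has a fixed point, which is a solution for $S$. Now apply Remark 1(i). □

We say that a vector has *level $t$* on a chain if it is orthogonal to $b_j$ and $g_{ij}$ for all $j>t$ and all $i$ attached to that chain. By (2.3), an evaluation does not raise the level on any other chain.

**Lemma 2.4.** *Let $t\in B_k$, let $y$ have level $t-1$, and let $(x,p,\theta)$ be a solution for a set $S\subset\{1,\dots,ks\}$.*

(i) *The vector $x$ has level $\max(\{t-1\}\cup\operatorname{supp}p)$.*

(ii) *If $S'\cap\{1,\dots,ks\}=S$ and $S'$ does not meet both $B_k$ and $B_{k+1}$, then $(x,p,\theta)$ is a solution for $S'$.*

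(iii) *If $t\in S$ and $(2r-1)p_t<\omega$, then $p_l=0$ for $l>t$. Moreover, $(x,p,\theta)$ remains a solution when any of the indices $t+1,\dots,ks$ are added to $S$.*

*Proof.* (i) Deleting the components along all $b_j$ beyond a given index maps $\Omega$ into itself. Hence $P_\Omega$ creates no such components, and the claim follows from (2.3).

(ii) Let $j\in S'\setminus S$. By (i), $x[j]=\langle g_{ij},x\rangle=0$. Also $x[j^-]=0$: this is clear if $j^->ks$, and if $j^-=ks$ it holds because $S$ misses $B_k$. Thus $\gamma_j<0$, and $(p,\theta)$ is still a maximizer.

(iii) Let $t<l\le ks$. The only constraint on $x[t]$ in $\Omega$ is $x[t]\ge x[ks]$. Therefore (2.3) gives

$$x[t]=\max\{x[ks],\,rp_t\|b_t\|^2\}\le x[l]+rp_t .$$

It also gives $\delta\langle g_{it}-g_{il},x\rangle\le rp_t$. Since $(\Sigma p)_l-(\Sigma p)_t\le-p_t$, we obtain

$$\gamma_l-\gamma_t\le(2r-1)p_t-\omega<0 .$$

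So moving mass from $l$ to $t$ strictly increases the linear function that $(p,\theta)$ maximizes. Both claims follow. □

The next lemma is the only place where the bound on the lifting is used.

**Lemma 2.5.** *Consider a sweep with lifting $d$ in which every evaluation has $r\le64mN$ and is answered by a solution for some set. Call an evaluation exceptional if $(2r-1)p_t\ge\omega$ for some $t$ such that the stored vectors have level $t-1$ on the chain concerned. Then the number $E$ of exceptional evaluations satisfies*

$$E\le2(d+1)\log_2(2^{17}mN^3).$$

*Proof.* Suppose that the evaluation of operator $i$ at $y$ is exceptional. Then $r>\frac12$ and $\theta>0$. Compare $(p,\theta)$ with $(0,0)$ in (2.2). Since $x\in\Omega$ and $\delta\|p\|_2\le\theta/2$, we get

$$\theta\|Px\|\le\theta\sum_k\big(x[(k-1)s]-x[ks]\big)+\tfrac\theta2\|Px\|\le\theta+\tfrac\theta2\|Px\| .$$

Hence $\|Px\|\le2$. As $(y-x)/r\in\partial L_{p,\theta}(x)$, it follows that

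$$\|Py/r-\kappa_i\|\le\|Px\|/r+\tfrac12+2<7. \tag{2.4}$$

Number the operators in their order of evaluation, and let $p^{(j)}$ be the vector $p$ in the evaluation of operator $j$. Put

$$M=\operatorname{span}\{\bar f,Pz_1,\dots,Pz_d\},\qquad \tilde f_j=f_j-\frac\delta{28}\sum_lp_l^{(j)}g_{jl}.$$

By (2.3) and induction, the input $y$ of operator $i$ satisfies $Py\in M+\operatorname{span}\{\tilde f_j:j<i\}$. If $i$ is exceptional, (2.4) therefore provides $\zeta\in M$ and numbers $c_j$ with

$$\Big\|\zeta+\sum_{j<i}c_j\tilde f_j-f_i\Big\|\le\frac14. \tag{2.5}$$

Let $\eta=(2^{17}mN^3)^{-1}$. If $j$ is exceptional with index $t$, then $M\perp g_{jt}$, while

$$|\langle\tilde f_j,g_{jt}\rangle|\ge\frac\delta{28}\cdot\frac\omega{128mN}\ge\eta .$$

So (2.5) bounds the Euclidean norm of the $c_j$ with exceptional $j<i$ by $1/(4\eta)$.

Now retain only the exceptional indices, and renumber them $1,\dots,E$. Let $W\subset\mathbb R^E$ be the image of $M$ under $\zeta\mapsto(\zeta_j)=(\langle\zeta,f_j\rangle)$. Reading (2.5) along the vectors $f_j$, we find for each $i\le E$ an element of $W$ with

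$$\sum_{j<i}\zeta_j^2\le\frac1{4\eta^2},\qquad\frac34\le\zeta_i\le\frac54,\qquad\sum_{j>i}\zeta_j^2\le\frac1{16}.$$

Consider on $W$ the positive definite forms $Q_i(\zeta)=\eta^2\sum_{j\le i}\zeta_j^2+\sum_{j>i}\zeta_j^2$. We have $Q_{i-1}-Q_i=(1-\eta^2)\zeta_i^2\ge0$. At the element just found, $Q_i\le\frac12\le Q_{i-1}-Q_i$. Hence $\det Q_{i-1}\ge2\det Q_i$. Since $Q_E=\eta^2Q_0$ and $\dim W\le d+1$, we conclude that $2^E\le\eta^{-2(d+1)}$. □

**Lemma 2.6.** *Let sets $S_1,\dots,S_m$ be given. Suppose that, among the operators attached to each chain, exactly $\beta m\ge1$ have $B_k\subset S_i$ and the others have $ks\notin S_i$, for every $k$. Put*

$$T_i=I+\frac4{\beta\omega}A_{i,S_i}. \tag{2.6}$$

*Then (2.1) holds for some $x^*$ and $u_i^*$ with the following property. If $z$ is orthogonal to the last vector $b_N$ of $g$ of the chains, then*

$$\|z-x^*\|\ge\frac{c\,\beta\sqrt g}{\sqrt{N+q^2}}\,\sigma .$$

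*Proof.* Let $x^*$ be the sum, over all chains, of the vectors

$$\frac2\omega\sum_j\phi_jb_j=\frac2\omega\sum_jp_j^*(b_j-b_{j^-}).$$

On each chain $x^*[j]=\alpha_j$, so $x^*\in\Omega$. Also $Px^*=0$.

For operator $i$, take $\theta=1$. Let $p^{(i)}$ equal $p^*$ on the blocks contained in $S_i$ and vanish elsewhere. Then $\gamma_j=0$ on these blocks, and $\gamma_j\le\alpha_{j^-}-\alpha_j\le0$ on the rest of $S_i$. Thus (2.2) holds.

Put $h_i=\delta\sum_jp_j^{(i)}g_{ij}$, and let $\bar h$ be the mean of these vectors. Since $\|\bar h\|\le\frac12$,

$$w_i=\sum_jp^{(i)}_j(b_{j^-}-b_j)+\kappa_i-h_i+\bar h\in A_{i,S_i}x^* .$$

We have $\|w_i\|^2\le N\omega^2+q/(4s)+29^2$, and the mean of the $w_i$ is $-\beta\omega x^*/2$. Hence (2.1) holds with $u_i^*=x^*+4w_i/(\beta\omega)$, and $\sigma\le C\beta^{-1}N\sqrt{1+q/s}$.

Finally, the component of $x^*$ along each $b_N$ has length $\sqrt{\alpha_N/\omega}\ge3\sqrt N$. Since $Nq/s=q^2$, the estimate follows. □

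For the operators (2.6), $J^{T_i}_ry=J^{A_{i,S_i}}_{r'}\big(y/(1+r)\big)$, where $r'=\frac{4r}{\beta\omega(1+r)}<64mN$. So every frugal algorithm for the $T_i$ is a frugal algorithm for the $A_{i,S_i}$ whose parameters obey the bound in Lemma 2.5.

## 3. Main Result

In this section $m\ge3$, $1\le d\le m$, $0<\varepsilon\le\frac12$ and $\Lambda=\ln(m/\varepsilon)$. We begin with the lower bounds.

**Theorem 3.1.** *Let $H$ be infinite dimensional. Then frugal algorithms with lifting $d$ satisfy*

(i) $\displaystyle n_{\rm par}\ge c\min\Big\{\frac1{\varepsilon^2},\frac m{d\Lambda\varepsilon}\Big\}$,

(ii) $\displaystyle n_{\rm det}\ge\frac c\varepsilon+c\min\Big\{\frac1{m\varepsilon^2},\frac m{d\Lambda\varepsilon}\Big\}$,

(iii) $\displaystyle n_{\rm ran}\ge c+c\min\Big\{\frac1{m\varepsilon^2},\frac{\sqrt m}{d\Lambda\varepsilon}\Big\}$.

*Proof.* Suppose that an algorithm guarantees accuracy $\varepsilon$ in $n$ sweeps. A family of equal nonzero constant operators shows that $n\ge1$. We may assume that $n\le\varepsilon^{-2}$, since otherwise there is nothing to prove. By adding unused evaluations, we may also assume that every sweep evaluates all $m$ resolvents.

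We use the operators (2.6), always with $N\le13mn$. By Lemma 2.5, there is an integer $E$ with $1\le E\le Cd\Lambda$ which bounds the number of exceptional evaluations per sweep for all these $N$. No set $S_i$ will meet two consecutive blocks. Put $h=\lfloor m/3\rfloor\ge m/5$. We consider three cases.

**Case 1.** *The bound $n\ge c/\varepsilon$ for deterministic algorithms.* Take one chain with $s=1$ and $q=5n+1$, and let $\beta=h/m$. Divide the evaluations into at most $5n$ consecutive windows of length at most $h$.

In window $k$, answer an evaluation of operator $i$ by a solution for $S_i\cap\{1,\dots,k-1\}$. After the window, put $k$ into $S_i$ for exactly $h$ operators which were not evaluated in the window and which do not have $k-1$. This is possible because $m\ge3h$. Assign the indices after the last window in the same way.

By Lemma 2.4(i), the outputs of window $k$ have level $k-1$. By Lemma 2.4(ii), they are correct for the final sets. The answer of the algorithm is therefore orthogonal to $b_N$, and Lemma 2.6 gives $\varepsilon\ge c/n$.

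**Case 2.** *The minima in* (i) *and* (ii). If $m<6E$, both bounds follow from Case 1. Otherwise, put $w=1$ for a parallel algorithm and $w=m$ for a general deterministic algorithm. Take one chain with

$$\ell=\min\{n,\lfloor m/(6E)\rfloor\},\qquad s=w\ell,\qquad q=\lceil n/\ell\rceil+1,\qquad\beta=h/m .$$

Then $q\le3n/\ell$ and $N\le3wn$. Let the *time* $t$ count sweeps when $w=1$ and evaluations when $w=m$. The times in one block make up $\ell$ sweeps.

Fix two disjoint teams of $\lfloor m/2\rfloor$ operators, one for the odd blocks and one for the even blocks. When a block begins, exactly the members of its team are *active*. At time $t\in B_k$ we do the following.

1. If $t=ks$, deactivate operators until exactly $h$ are active.
2. Put $t$ into $S_i$ for every active $i$.
3. Answer each evaluation of an operator $i$ by a solution for the current set $S_i$.
4.  Deactivate $i$ if this solution satisfies $(2r-1)p_t\ge\omega$.

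By induction and Lemma 2.4(i), the inputs at time $t$ have level $t-1$ and the outputs have level $t$. Thus each deactivation in step 4 comes from an exceptional evaluation. There are at most $\ell E\le\lfloor m/6\rfloor\le\lfloor m/2\rfloor-h$ of them in a block, so step 1 is possible. After the algorithm stops, we continue steps 1 and 2 until $t=N$.

Every answer is correct for the final sets. Indeed, if $i$ is inactive after the evaluation, it receives no further index of $B_k$, and Lemma 2.4(ii) applies. If $i$ remains active, we apply Lemma 2.4(iii) and then (ii). Since the algorithm is deterministic, it makes the same run on the final, fixed family.

Its answer has level $wn<N$. By Lemma 2.6,

$$\varepsilon\ge\frac c{\sqrt{wn+n^2/\ell^2}}\ge c\min\Big\{\frac1{\sqrt{wn}},\frac m{nE}\Big\}.$$

Solving for $n$ proves (i). Together with Case 1, it also proves (ii).

**Case 3.** *Randomized algorithms.* Here the family is fixed in advance. Take $g=\lfloor m/2\rfloor\ge m/3$ chains with

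$$s=\min\{n,\lceil m/E\rceil\},\qquad q=\lceil12n/s\rceil,\qquad\beta=1/m .$$

Then $12n\le N\le13n$ and $q\le13(1+nE/m)$. Attach two operators to each chain. The set of the first is the union of the odd blocks, and the set of the second is the union of the even blocks. A leftover operator is attached to any chain and has the empty set.

Follow, for each chain, the least common level of all vectors computed so far. Suppose that this level is $t-1$, with $t\in B_k$, and that an operator $i$ of this chain is evaluated. By Lemma 2.4(ii), the output is given by a solution for $S_i\cap\{1,\dots,ks\}$. By Lemma 2.4(i) and (iii), the level grows by at most $1$, unless the evaluation is exceptional. In that case it grows by at most $s$.

So in each sweep the sum of the levels grows by at most $m+E(s-1)\le2m$. After $n$ sweeps, at most $2mn/N\le g/2$ chains have reached level $N$. This holds for every outcome of the random choices. Lemma 2.6 now gives

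$$\varepsilon\ge\frac c{\sqrt{m(n+n^2E^2/m^2)}}\ge c\min\Big\{\frac1{\sqrt{mn}},\frac{\sqrt m}{nE}\Big\},$$

which proves (iii). □

The first term of each minimum can be reached, up to logarithms, with one stored vector. The dyadic decomposition in the next proof is that of the Rademacher–Menshov inequality.

**Theorem 3.2.** *In every Hilbert space, already for $d=1$,*

$$n_{\rm par}\le\lceil\varepsilon^{-2}\rceil,\qquad n_{\rm det}\le C\Lambda^4\Big(\frac1\varepsilon+\frac1{m\varepsilon^2}\Big),\qquad n_{\rm ran}\le C\Lambda^4\Big(1+\frac1{m\varepsilon^2}\Big).$$

*Proof.* Let $x_0=0$, $y_n=(1-\frac1n)x_{n-1}$ and $x_n=\frac1m\sum_iJ^{T_i}_{1/n}y_n$. The sequence $\{y_n\}$ is generated by (1.2) with $f\equiv0$, $a_{n,0}=1/(n+1)$, $r_n=1/n$ and equal remaining weights. Since $x^*=J_r^{T_i}(x^*+ru_i^*)$, we have

$$\|x_n-x^*\|^2\le\frac1m\sum_i\Big\|\Big(1-\frac1n\Big)(x_{n-1}-x^*)-\frac{v_i}n\Big\|^2\le\Big(1-\frac1n\Big)^2\|x_{n-1}-x^*\|^2+\frac{\sigma^2}{n^2}.$$

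Therefore $\|x_n-x^*\|^2\le\sigma^2/n$, which is the first bound.

For the other two bounds, put $L=\lceil\log_2m\rceil$ and $\lambda=L/(L+1)$, and fix $\tau>0$. We describe a sweep from the stored vector $z$, in the order given by a permutation $\pi$. For $k\le m$, put

$$Q_{\{k\}}y=J_\tau^{T_{\pi(k)}}(y-\tau z),\qquad w_k=u^*_{\pi(k)}+z .$$

For $m<k\le2^L$, put $Q_{\{k\}}=I$ and $w_k=0$. If a dyadic interval $B\subset\{1,\dots,2^L\}$ has halves $B'$ and $B''$, define

$$Q_B=(1-\lambda)I+\lambda Q_{B''}Q_{B'} .$$

The new stored vector is $z^+=Q_{\{1,\dots,2^L\}}z$. This uses each resolvent once.

For $|B|=2^l$, write $w_B=\sum_{k\in B}w_k$, $a=y-x^*-\lambda^l\tau w_B$ and $\Delta=Q_By-x^*-a$. We claim that

$$2\langle a,\Delta\rangle+\Big(1+\frac1L\Big)\|\Delta\|^2\le E_B:=2L\tau^2\sum_{D\subsetneq B}\|w_D\|^2, \tag{3.1}$$

where $D$ runs over dyadic intervals. For $l=0$, monotonicity gives $\langle a+\Delta,\Delta\rangle\le0$, which implies (3.1).

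For $l\ge1$, put $t=\lambda^{l-1}\tau$ and $a_0=y-x^*-tw_B$. Let $\Delta'$ belong to $B'$ with input $y$, and let $\Delta''$ belong to $B''$ with input $Q_{B'}y$. The corresponding vectors $a$ are $a_0+tw_{B''}$ and $a_0+\Delta'$. Moreover, $a=a_0+(1-\lambda)tw_B$ and $\Delta=\lambda(\Delta'+\Delta'')$. Adding the two induction hypotheses gives

$$\begin{aligned}2\langle a,\Delta'+\Delta''\rangle+\|\Delta'+\Delta''\|^2&\le E_{B'}+E_{B''}+2t\langle(1-\lambda)w_{B'}-\lambda w_{B''},\Delta'\rangle\\&\quad+2t(1-\lambda)\langle w_B,\Delta''\rangle-\tfrac1L\big(\|\Delta'\|^2+\|\Delta''\|^2\big)\\&\le E_{B'}+E_{B''}+2Lt^2\big(\|w_{B'}\|^2+\|w_{B''}\|^2\big)\le E_B .\end{aligned}$$

Multiplication by $\lambda$ yields (3.1).

Put $\alpha=\lambda^Lm\tau$, so that $\tau\le3\alpha/m$. For the full interval and $y=z$, we have $a=(1-\alpha)(z-x^*)$. Let $m_D$ be the number of positions $k\le m$ in $D$, and let $v_D$ be the sum of the $v_{\pi(k)}$ over these positions. Then $w_D=v_D+m_D(z-x^*)$ and $\sum_Dm_D^2\le2m^2$. Hence, if $\alpha\le1/(73L)$, (3.1) gives

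$$\|z^+-x^*\|^2\le(1-\alpha)\|z-x^*\|^2+\frac{36L\alpha^2}{m^2}\sum_D\|v_D\|^2. \tag{3.2}$$

Run $n\ge C\Lambda^2$ sweeps with $\alpha=2\ln(2/\varepsilon)/n$. For independent uniform permutations, Remark 1(iii) gives $\mathbb E\sum_D\|v_D\|^2\le Lm\sigma^2$. By (3.2), the final mean square error is at most $\sigma^2\big(\varepsilon^2/4+C\Lambda^4/(mn)\big)$. This proves the third bound.

For scalar vectors $v$ with sum zero, $\sum_Dv_D^2$ is a quadratic form of norm at most $2m$. Its expectation has norm at most $L$. By Lemma 2.2, there are $n$ permutations for which the sum of these forms has norm at most $2L(n+m)$. They do not depend on the operators, and the bound passes to $H$-valued vectors coordinate by coordinate. With these permutations, (3.2) bounds the final squared error by

$$\sigma^2\Big(\frac{\varepsilon^2}4+C\Lambda^4\Big(\frac1{mn}+\frac1{n^2}\Big)\Big).$$

This proves the second bound. □

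The next theorem serves to show that the second terms are also sharp. Its proof combines recursive regularization [18], recomputation from checkpoints [19], and variance reduction [20] with sampling without replacement [21].

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $\ell=\ln(8/\varepsilon)$ and $\chi(\varepsilon)=\exp(C_0\sqrt\ell\,\ln\ell)$. If $\chi(\varepsilon)\le d\le m$, then in every Hilbert space*

$$n_{\rm det}\le n_{\rm par}\le\chi(\varepsilon)\frac m{d\varepsilon},\qquad n_{\rm ran}\le\chi(\varepsilon)\Big(\frac md+\frac{\sqrt m}{d\varepsilon}\Big).$$

*Proof.* Bars denote averages over $i$. Give $H\times H^m$ the norm $\|(x,u)\|^2=\|x\|^2+\frac{\varepsilon^2}m\sum_i\|u_i\|^2$. The operator

$$\mathcal A(x,u)=\big(\bar u,\ \varepsilon^{-2}(T_i^{-1}u_i-x)_{i\le m}\big)$$

is the sum of a maximal monotone operator and a bounded skew operator, so it is maximal monotone. For $\lambda\ge1$, put $R_\lambda=J^{\mathcal A}_{1/\lambda}$ and $\rho=\lambda\varepsilon^2$. If $z=(y,w)$, then $\hat z=R_\lambda z=(\hat x,(F_i\hat x)_i)$, where

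$$F_ix=\rho^{-1}(I-J_\rho^{T_i})(x+\rho w_i),\qquad\lambda(\hat x-y)+\bar F\hat x=0. \tag{3.3}$$

Let $z^*=(x^*,u^*)$ and $\nu(z)=\|z-z^*\|+\sigma$. Since $(-x^*,0)\in\mathcal Az^*$, we have $\|\hat z-z^*\|\le\nu(z)$. Also $z^*=R_1(0,u^*)$. By firm nonexpansiveness, the first component of $R_10$ is within $\varepsilon\sigma/2$ of $x^*$.

A procedure for $R_\lambda$ has *accuracy* $\eta$ if its root mean square error is at most $\eta\nu(z)$ for every input $z$. All our procedures return a pair $(x,(F_ix)_i)$. By Remark 1(ii), the error of this pair is at most $(2/\varepsilon)\|x-\hat x\|$. A *pass* means going through the operators once and evaluating each $F_i$ at no more than two points.

*Large values of $\lambda$.* If $\lambda=2/\varepsilon$, then $x\mapsto y-\bar Fx/\lambda$ is a $\frac14$-contraction with fixed point $\hat x$. Starting from $y$, we reach accuracy $\eta$ in $O(\ln(1/(\varepsilon\eta)))$ passes.

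With randomization we can do the same for $\lambda=1+16/(\varepsilon\sqrt m)$. We may assume that $m\ge48$, by enlarging $C_0$. Put $h=\lfloor m/2\rfloor$ and $\tau=4/(\lambda h)$, so that $\tau\lambda\le\frac16$ and $\tau\le\rho/16$. Given $x_0$ and vectors $a_i$, draw a uniform permutation $\pi$ and compute

$$x_{j+1}=x_j-\tau\big(F_ix_j-a_i+\bar a+\lambda(x_j-y)\big),\qquad i=\pi(j+1),\quad0\le j<h .$$

Let $V=\frac1m\sum_i\|a_i-F_i\hat x\|^2$, $e_j=x_j-\hat x$ and $D_j=F_ix_j-F_i\hat x$. The bracket equals $D_j+\lambda e_j+\xi_i$, where the fixed vectors $\xi_i$ have sum zero and mean square at most $V$. Given the past, the expectation of $\xi_i$ is its mean over the unused indices. By Remark 1(iii), this mean has second moment at most $V/h$. Hence

$$2\tau\,|\mathbb E\langle\xi_i,e_j\rangle|\le\tfrac12\tau\lambda\,\mathbb E\|e_j\|^2+\tfrac12\tau^2V .$$

Expanding the square and using $\langle D_j,e_j\rangle\ge\rho\|D_j\|^2$, we obtain

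$$\mathbb E\|e_{j+1}\|^2\le(1-\tau\lambda)\mathbb E\|e_j\|^2-\tau\rho\,\mathbb E\|D_j\|^2+4\tau^2V. \tag{3.4}$$

Choose $j$ uniformly in $\{0,\dots,h-1\}$, and put $a_i'=F_ix_j$ for $i\in\{\pi(h+1),\dots,\pi(m)\}$. Define the other $a_i'$ in the same way from a second run, in the reversed order. In both cases $i$ was unused when $x_j$ was computed. By exchangeability, the new value $V'$ therefore has expectation $\frac1h\sum_j\mathbb E\|D_j\|^2$. Now (3.4) gives

$$\mathbb E\big(\lambda\|e_h\|^2+\rho V'\big)\le\big(e^{-4}+\tfrac14\big)\lambda\|e_0\|^2+8\tau V\le\tfrac12\big(\lambda\|e_0\|^2+\rho V\big).$$

Start with $(x_0,a)=z$, for which $\lambda\|e_0\|^2+\rho V\le4\lambda\nu(z)^2$, and repeat with $(x_h,a')$. Accuracy $\eta$ again takes $O(\ln(1/(\varepsilon\eta)))$ passes. The vectors $a_i'$ are not stored, since two iterates determine them.

*The recursion.* Let $K\ge1$. Suppose that $\tilde R$ is a procedure for $R_{K\lambda}$ with accuracy $\eta\le1/(2K)$. Put $z^0=z$ and

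$$z^{j+1}=\tilde R\big(\tfrac1Kz+(1-\tfrac1K)z^j\big).$$

Let $\Delta_j$ be the root mean square of $\|z^j-\hat z\|$. Then $\Delta_0\le2\nu(z)$, and Lemma 2.1 gives

$$\Delta_{j+1}\le(1-\tfrac1K)\Delta_j+\eta\big(2\nu(z)+\Delta_j\big).$$

After $\lceil2K\ln(1/\eta)\rceil$ steps, we have $\Delta_j\le6K\eta\,\nu(z)$. We then discard all the iterates except the first component $x$ of the last one, and return $(x,(F_ix)_i)$. This is a procedure for $R_\lambda$ with accuracy $12K\eta/\varepsilon$.

Let $\lambda_*$ be either of the two large values above. Put $J=\lceil\sqrt\ell\,\rceil$ and $K=\lambda_*^{1/J}\le e^{\sqrt\ell}$. For $0\le j\le J$, we use accuracy $(\varepsilon/(12K))^{j+1}$ at $\lambda=K^j$. Since $\nu(0)\le3\sigma$, this computes $R_10$ within $\varepsilon\sigma/4$. The total error is thus less than $\varepsilon\sigma$. Each call makes at most $M=\lceil CK\ell^{3/2}\rceil$ recursive calls, so the total number of passes is at most $\lambda_*\exp(C\sqrt\ell\,\ln\ell)$.

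*Memory and sweeps.* At any time there are at most $k=JM+1$ returned pairs that have not been discarded. Each has the form $(x,(F_ix)_i)$, and the input $(y,w)$ defining its maps $F_i$ is a linear combination of earlier pairs in this list. We store only the first components. By (3.3), the vector $w_i$ of the current call can be recomputed by at most $k$ successive evaluations of resolvents of $T_i$, using $O(k)$ further vectors.

If $d\ge Ck$, we can therefore treat $cd/k$ distinct operators together in $O(k)$ sweeps. In a randomized pass, the last of these sweeps performs the consecutive steps $x_j\mapsto x_{j+1}$ for these operators. In a deterministic pass all the sweeps are parallel. A pass thus costs $O(k^2m/d)$ sweeps. Since $k\le\exp(C\sqrt\ell)$, both bounds follow. □

The three theorems together give the following corollary.

**Corollary 3.1.** *Let $H$ be infinite dimensional, and consider frugal algorithms in the sense of Definition 2.1.*

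(i) *Let $m=\lceil\varepsilon^{-a}\rceil$ and $d=\lceil\varepsilon^{-b}\rceil$, where $0<b\le a$ are fixed. As $\varepsilon\to0$,*

$$\frac{\ln n_{\rm par}}{\ln(1/\varepsilon)}\to\min\{2,\,1+a-b\},\qquad\frac{\ln n_{\rm det}}{\ln(1/\varepsilon)}\to\max\{1,\min\{2-a,\,1+a-b\}\},$$

$$\frac{\ln n_{\rm ran}}{\ln(1/\varepsilon)}\to\max\{0,\min\{2-a,\,1+\tfrac a2-b\}\}.$$

(ii) *Let $d=d(\varepsilon)$ satisfy $d\ge\chi(\varepsilon)$ and $d=\varepsilon^{-o(1)}$. Then the maxima of $n_{\rm par}$, $n_{\rm det}$ and $n_{\rm ran}$ over $d\le m\le\varepsilon^{-2}$ are $\varepsilon^{-2+o(1)}$, $\varepsilon^{-3/2+o(1)}$ and $\varepsilon^{-4/3+o(1)}$, respectively.*

(iii) *If $n_{\rm det}(m,d,\varepsilon)\le A/\varepsilon$ for all $\varepsilon\le\frac12$, then $d\ge cm/(A\ln m)$.*

*Proof.* In (i) and (ii), the factors $\Lambda$ and $\chi(\varepsilon)$ are $\varepsilon^{-o(1)}$. The term $m/d$ of Theorem 3.3 is dominated by the other term when $m\le\varepsilon^{-2}$. For larger $m$, Theorem 3.2 gives $n_{\rm ran}\le C\Lambda^4$. Hence the upper and lower bounds have the same exponents, which proves (i). The maxima in (ii) are obtained with $m$ of order $\varepsilon^{-2}$, $\varepsilon^{-1/2}$ and $\varepsilon^{-2/3}$, respectively. For (iii), take $\varepsilon=m^{-2}$ in Theorem 3.1(ii). □
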